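# Two-Step Geometric Density Estimation Without Spurious Maxima

Claude

*Autonomous unpublished manuscript*

*Abstract:* A two-step geometric density estimator takes a rough initial estimate and warps it to maximize the likelihood. The likelihood need not be concave in the warp, so the theory concerns a global maximizer that local search may not find. We close this gap for monotone warps on a torus of any dimension. The initial estimate may be any smooth positive density, including a multimodal one. We first prove that the population likelihood has exactly one stationary point among all monotone maps, discontinuous ones included. We then show that, once the Fourier basis is large enough, every approximate stationary point of the sample likelihood satisfies the bias–variance bound that gives the minimax Hellinger rate $n^{-\beta/(2\beta+d)}$. From any starting point, $O(\log n)$ concave maximizations reach this accuracy. For the univariate square-root sieve of Dasgupta, Pati and Srivastava, the likelihood has a unique stationary point, and it attains the minimax rate. The results allow data-dependent initial estimates and extend to conditional densities.

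*Key words and phrases:* conditional density; local maxima; minimax rate; Monge–Ampère equation; sieve estimation; warped density

## 1. Introduction

A density can be estimated by choosing a simple density $f_p$ and learning a change of variables $\gamma$. The resulting estimate $(f_p\circ\gamma)\det D\gamma$ needs no normalizing constant. In exchange, one has to optimize over a space of maps. This paper asks whether that optimization can get stuck at a bad estimate.

### 1.1 Two-Step Approaches and Their Optimization

Dasgupta, Pati and Srivastava (2017), henceforth DPS, take $f_p$ to be a quick initial estimate of a univariate density. They represent $\sqrt{\dot\gamma}$ in a finite basis and maximize the likelihood. They state the rate $n^{-\beta/(2\beta+1)}\sqrt{\log n}$ for the global maximizer and observe that it does not depend on $f_p$. They also report that their optimizer can stop at local maxima, and propose a multiresolution heuristic as a remedy. Later rates for multivariate transport likelihoods, such as those of Irons et al. (2022) and Wang and Marzouk (2022), also concern global optimizers.

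The guarantees on local optima that we know of rely on log-concavity of $f_p$. Under that assumption the likelihood is concave in a monotone map; see McCann (1997), Ambrosio, Gigli and Savaré (2008), Hothorn, Möst and Bühlmann (2018), and Jiang, Chewi and Pooladian (2024). Baptista, Marzouk and Zahm (2024) exclude spurious local optima for a nonlinear parametrization of triangular maps, in function space and with a Gaussian $f_p$. Without log-concavity, certain parabolic flows are known to converge to the optimal map (Kim, Streets and Warren, 2012; Berman, 2020). These results follow a particular smooth trajectory and do not describe the stationary points of a likelihood.

Log-concavity excludes every multimodal initial estimate. On a torus it leaves only the uniform density.

### 1.2 A Monotone Two-Step Approach

A univariate warp is the derivative of a convex function. In dimension $d$ we use gradients of convex functions, as in Huang et al. (2021), and call them *monotone warps*. The main contributions are the following.

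1. **No spurious stationary points.** Among all monotone warps, the population likelihood is stationary only at the true one (Theorem 1). No shape constraint is placed on either density.
2. **Minimax rate for every stationary point.** The squared Hellinger error of any warp in the sieve is bounded by its first-order optimality gap plus the usual bias and variance terms (Theorem 2). A simple iteration reaches this accuracy geometrically fast from any start (Theorem 4).
3. **The square-root sieve.** The likelihood of DPS has exactly one stationary point with nonnegative square-root slope, and this point attains the minimax rate with no logarithm (Theorem 3).
4. **Conditional density estimation.** These conclusions hold for locally weighted likelihoods, with multivariate responses (Corollary 2).

A *smooth, nondegenerate* stationary point of the population likelihood is easily shown to be the truth, by integration by parts. The difficulty is that stationary points in a growing sieve have no a priori smoothness. Their limits could jump, or leave a whole mode of $f_p$ out of their range. We exclude this by showing that smoothing a jump gains a logarithmic factor more than it costs. Once jumps are excluded, mass can be redistributed at negligible cost.

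Section 2 sets up the framework and Section 3 states the convergence results. Section 4 gives the algorithm and Section 5 treats conditional densities. The proofs are in Section 6.

## 2. Proposed Framework

Let $p_0$ be the true density on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with law $P_0$, and let $f_p=e^{-U}$ be the initial estimate. Functions on $\mathbb T^d$ are identified with periodic functions. Matrices carry the Frobenius norm, and $H(p,q)=\|\sqrt p-\sqrt q\|_2$. Define
$$
\mathcal K=\Big\{u\in C(\mathbb T^d):\ \int u=0,\ \ \phi_u(x)=\tfrac12|x|^2+u(x)\text{ is convex}\Big\}.
$$
This set is convex. Its elements satisfy $|\partial_iu|\le1$, so it is compact in the uniform norm.

The warp of $u$ is $\gamma_u=\nabla\phi_u$, defined almost everywhere. The Hessian $D^2\phi_u$ is a positive semidefinite matrix measure on $\mathbb T^d$ with total mass $I$. Write its Lebesgue decomposition as $A_u\,dx+S_u$. The warped density and the population log-likelihood are
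$$
p_u=(f_p\circ\gamma_u)\det A_u,\qquad \ell(u)=\int p_0\log p_u\in[-\infty,\infty).
$$
If $u\in C^2$, then $\int p_u=1$. In general, mass can be lost.

For the sample results we make the following assumption.

**(A)** The number $\beta>1$ is not an integer, $\|\log p_0\|_{C^\beta}\le B$, and $\|U\|_{C^{\beta+1}}\le B$.

Under (A), constants depend only on $d,\beta,B$ unless stated otherwise.

**Proposition 1.** *Under (A), there is a unique $u_0\in\mathcal K$ with $p_{u_0}=p_0$. It satisfies $\|u_0\|_{C^{\beta+2}}\le C$ and $A_{u_0}\succeq cI$.*

This is the periodic form of the theorems of Brenier and Caffarelli. See Cordero-Erausquin (1999), and Manole et al. (2024) for the uniform bound. We write $\gamma_0=\gamma_{u_0}$ and $A_0=A_{u_0}$.

### 2.1 Finite-Dimensional Representation of Monotone Warps

Let $V_m$ be the real trigonometric polynomials with frequencies $|k|_\infty\le m$, and put $\mathcal K_m=\mathcal K\cap V_m$. The data enter through a finitely supported probability measure $P$, such as the empirical measure. Write $Pg=\int g\,dP$ and $\ell_P(u)=P\log p_u$. When $\ell_P(u)>-\infty$,
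$$
D\ell_P(u)[w]=P\big[\operatorname{tr}(A_u^{-1}D^2w)-\nabla U(\gamma_u)\cdot\nabla w\big].
$$
We measure stationarity by the Frank–Wolfe gap
$$
G_P(u)=\max_{v\in\mathcal K_m}D\ell_P(u)[v-u]\ \ge0,
$$
with $G_P(u)=\infty$ if $\ell_P(u)=-\infty$. Call $u$ *stationary* if $G_P(u)=0$. This covers all local maxima with finite likelihood, including those on the boundary of $\mathcal K_m$, and all saddle points.

### 2.2 Local Maxima at a Fixed Resolution

Bad local maxima do occur when the basis is too small for the two densities.

**Proposition 2.** *Let $d=1$ and $m,N\ge1$. There are smooth positive $p_0,f_p$ for which $\ell$ has $N$ local maxima on $\mathcal K_m$ whose values are at least $1/8$ apart.*

**Proof.** Choose $N$ disjoint closed balls in $\mathcal K_m$, with centers $v_1,\dots,v_N$, on which $|\log A_u|\le1/40$. For a large integer $\lambda$, put
$$
p_0=1+\tfrac12\cos2\pi\lambda x,\qquad \log f_p=\sum_{j}j\cos(2\pi\lambda\gamma_{v_j}^{-1})-c_\lambda,
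$$
where $c_\lambda$ normalizes $f_p$. Let $\psi_{j,u}=\gamma_{v_j}^{-1}\circ\gamma_u$. The phases $\psi_{j,u}$ and $\psi_{j,u}+x$ have derivatives bounded away from zero. Hence, uniformly on the balls,
$$
\ell(u)+c_\lambda=\int p_0\log A_u+\sum_j\frac j4\int_0^1\cos\big(2\pi\lambda(\psi_{j,u}(x)-x)\big)\,dx+o(1).
$$
The $j$th integral in the sum equals $1$ at $u=v_j$. For other $u$ its phase is analytic and nonconstant, because both warps have mean displacement zero. Integration by parts away from the critical points shows that it tends to zero, uniformly on compact sets omitting $v_j$. For large $\lambda$, the maximum over the $j$th ball is therefore interior, and its value is within $1/20$ of $j/4-c_\lambda$. $\Box$

### 2.3 The Square-Root Representation in One Dimension

For $d=1$, DPS use $\gamma_q(x)=\int_0^xq^2$ on $[0,1]$. With the Fourier basis, their exponential map is a chart of the unit sphere of $V_m$. We therefore set
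$$
\mathcal Q_m=\{q\in V_m:\ \|q\|_2=1,\ q\ge0\},\qquad p_q=(f_p\circ\gamma_q)\,q^2 .
$$
We impose $q\ge0$ directly, since the $L^2$ bound on the tangent vector used by DPS does not imply it.

Along the path $(q+tr)/\|q+tr\|_2$, the derivative of $P\log p_q$ at $t=0$ is $2T_q(r)$, where
$$
T_q(r)=P[r/q]-\int_0^1W_q\,q\,r,\qquad W_q(t)=1+\int U'(\gamma_q(x))\big(1_{\{x>t\}}-\gamma_q(x)\big)P(dx).
$$
Note that $\int W_qq^2=1$, so $T_q(q)=0$. Call $q\in\mathcal Q_m$ *stationary* if its likelihood is finite and $T_q(r)\le0$ for all nonnegative $r\in V_m$.

## 3. Asymptotic Analysis and Convergence Rate Bounds

We begin with the population problem. Here we assume only that $p_0$ is positive and Lipschitz and that $U\in C^1(\mathbb T^d)$. Call $u\in\mathcal K$ *stationary for $\ell$* if $\ell(u)>-\infty$ and
$$
\limsup_{t\downarrow0}\frac{\ell(u+t(v-u))-\ell(u)}{t}\le0\qquad\text{for all }v\in\mathcal K .
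$$

**Lemma 1.** *If $u$ is stationary for $\ell$, then $S_u=0$.*

Say that $u$ *transports* $\mu$ to $\nu$ if some coupling of these probability measures is concentrated on the graph of the subdifferential $\partial\phi_u$, taken modulo $\mathbb Z^d$.

**Lemma 2.** *Let $u\in\mathcal K$ transport $\mu$ to $\nu$, with $S_u=0$. Suppose that $\mu\ge c\,dx$ for some $c>0$, and that one of $\mu,\nu$ has a density bounded above and away from zero. Let $|g|,|h|\le1$ and $\int g\,d\mu=\int h\,d\nu=0$. Let $v_t\in\mathcal K$ transport $(1+tg)\mu$ to $(1+th)\nu$. Then, for every bounded nondecreasing $\omega\ge0$ with $\omega(0+)=0$,*
$$
\int|\gamma_{v_t}-\gamma_u|\;\omega(|\gamma_{v_t}-\gamma_u|)\,dx=o(t)\qquad(t\downarrow0).
$$

General Hölder stability estimates for optimal maps, such as those of Delalande and Mérigot (2023), are too weak to give this conclusion. Its proof uses the energy estimate for the linearized Monge–Ampère equation, in the manner of Loeper (2005).

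**Theorem 1.** *Let $p_0$ be a positive Lipschitz density and $f_p$ a positive $C^1$ density on $\mathbb T^d$. Then $\ell$ has exactly one stationary point in $\mathcal K$. It is the potential that transports $p_0$ to $f_p$, and it satisfies $p_u=p_0$.*

Up to a constant, $-\ell(u)$ is the Kullback–Leibler divergence $\mathrm{KL}((\gamma_u)_\#p_0\,\|\,f_p)$. Theorem 1 thus also applies to variational inference by transport (El Moselhy and Marzouk, 2012), with $p_0$ the reference density and $f_p$ a multimodal posterior. A monotone map that misses a mode is never stationary.

We now turn to the sample problem. For a positive integer $R$, partition $\mathbb T^d$ into half-open cubes of side $1/(Rm)$. Call $P$ *$(m,R)$-regular* if
$$
|P(Q)-P_0(Q)|\le P_0(Q)/R\qquad\text{for every such cube }Q.
$$
With hats denoting Fourier coefficients, put
$$
\varepsilon^2=m^{-2\beta}+\sum_{|k|_\infty\le4m}|\widehat P(k)-\widehat P_0(k)|^2 .
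$$
We also use the energy
$$
\mathcal E(w)=\int\Theta(|D^2w|),\qquad \Theta(s)=\frac{s^2}{1+s}.
$$

In Lemmas 3 and 4 and Theorems 2–4, we assume (A) and that $P$ is $(m,R)$-regular. We also assume $m\ge m_0$ and $R\ge R_0$, for sufficiently large constants $m_0,R_0$.

**Lemma 3.** *For each $\delta>0$ there is $g_0>0$ such that $u\in\mathcal K_m$ and $G_P(u)\le g_0$ imply $\|\nabla u-\nabla u_0\|_\infty\le\delta$. Here $m_0$ and $R_0$ may depend on $\delta$.*

**Lemma 4.** *There are $c_0,\delta>0$ with the following property. If $u,v\in\mathcal K_m$, $\ell_P(u)>-\infty$, $\|v-u_0\|_{C^2}\le\delta$ and $\|\nabla u-\nabla v\|_\infty\le\delta$, then*
$$
\big(D\ell_P(v)-D\ell_P(u)\big)[u-v]\ge c_0\,\mathcal E(u-v).
$$

Lemma 4 asks for no bound on the Hessian of $u$, so it can be combined with Lemma 3.

**Theorem 2.** *Every $u\in\mathcal K_m$ satisfies*
$$
H^2(p_u,p_0)\le C\big(G_P(u)+\varepsilon^2\big).
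$$
*If $m^d\varepsilon^2$ is below a sufficiently small constant, then $\ell_P$ has exactly one stationary point in $\mathcal K_m$.*

**Theorem 3.** *Let $d=1$. There is exactly one stationary point $q\in\mathcal Q_m$. It maximizes the likelihood over $\mathcal Q_m$, and $H^2(p_q,p_0)\le C\varepsilon^2$.*

These statements are deterministic. Neither regularity nor $\varepsilon$ involves $f_p$, so $f_p$ may be computed from the same data.

**Corollary 1.** *Let $P$ be the empirical measure of $n$ independent observations from a density $p_0$ satisfying (A), and let $m=\lceil n^{1/(2\beta+d)}\rceil$. Then*
$$
E\sup H^2(p_u,p_0)\le Cn^{-2\beta/(2\beta+d)}.
$$
*The supremum is over all $f_p$ satisfying (A) and all $u\in\mathcal K_m$ with $G_P(u)\le n^{-2\beta/(2\beta+d)}$. If $\beta>d/2$, the stationary point is unique with probability tending to one. For $d=1$, both conclusions also hold for stationary points in $\mathcal Q_m$.*

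This is the minimax rate for Hölder densities bounded away from zero (Yang and Barron, 1999). The constants come partly from compactness arguments and are not explicit. We do not treat domains with boundary when $d\ge2$, or densities that vanish.

## 4. Estimation Algorithm

Theorem 2 covers any optimizer that makes $G_P$ small. Here is one, a form of the concave–convex procedure of Yuille and Rangarajan (2003). Fix a constant $K>0$ that bounds $|D^2U|$ under (A). Start at any $u^0\in\mathcal K_m$ and choose
$$
u^{k+1}\in\arg\max_{v\in\mathcal K_m}P\Big[\log\det A_v-\nabla U(\gamma_{u^k})\cdot\nabla v-\frac K2|\nabla v-\nabla u^k|^2\Big].\tag{4.1}
$$
Each step maximizes a concave function over a compact convex set.

**Theorem 4.** *There are $C$ and $\rho<1$, independent of $m$, $P$ and $u^0$, such that*
$$
H^2(p_{u^k},p_0)\le C(\rho^k+\varepsilon^2)\qquad\text{for all }k .
$$

In the setting of Corollary 1, $O(\log n)$ steps therefore attain the minimax rate.

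## 5. Extension to Conditional Density Estimation

Let $(X_i,Y_i)$ be independent pairs in $\mathbb R^r\times\mathbb T^d$ with conditional density $p(y\mid x)$. To estimate $p_0=p(\cdot\mid x_0)$, we follow DPS and weight the log-likelihood. This amounts to taking $P=\sum_iw_i\delta_{Y_i}$, where the weights are nonnegative, sum to one, and depend only on the predictors.

**Corollary 2.** *Assume (A), and suppose that $\|p(\cdot\mid x)-p_0\|_\infty\le B|x-x_0|^\alpha$ with $0<\alpha\le1$. Put $b=\sum_iw_i|X_i-x_0|^\alpha$ and $s=\max_iw_i$. Then*
$$
E\big[\sup H^2(p_u,p_0)\mid X_1,\dots,X_n\big]\le C\big(m^{-2\beta}+b^2+m^ds+m^de^{-c/(m^ds)}\big).
$$
*The supremum is over all $f_p$ satisfying (A) and all stationary $u\in\mathcal K_m$. For $d=1$, the same bound holds for $\mathcal Q_m$.*

Suppose, for example, that the predictors have a common density bounded below near $x_0$. Put $\eta_n=n^{-1/(2+d/\beta+r/\alpha)}$, take $m\asymp\eta_n^{-1/\beta}$, and give equal weights to the $\lceil n\eta_n^{r/\alpha}\rceil$ nearest predictors. Every stationary point then has Hellinger error $O_P(\eta_n)$.

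---

**SUPPLEMENTARY MATERIALS**

## 6. Theoretical Results

Let $\kappa_\tau=\tau^{-d}\kappa(\cdot/\tau)$, where $\kappa$ is a smooth radial probability density supported in the unit ball. We use three standard facts. For the first, see Cordero-Erausquin (1999) and Villani (2009, Chapter 5). For the third, see McCann (1997, Section 4 and Appendix) and Ambrosio, Gigli and Savaré (2008, Section 5.5).

**(F1)** For any $\mu,\nu$, some $u\in\mathcal K$ transports $\mu$ to $\nu$. Every optimal quadratic-cost coupling is concentrated on the graph of $\partial\phi_u$, for every such $u$. Hence $u$ is unique if $\mu\ge c\,dx$. In that case, if $u_k$ transports $\mu_k$ to $\nu_k$ and $(\mu_k,\nu_k)\to(\mu,\nu)$ weakly, then $u_k\to u$ uniformly.

**(F2)** If $u_k\to u$ uniformly in $\mathcal K$, then $D^2\phi_{u_k}\to D^2\phi_u$ weakly. If also $x_k\to x$, every limit point of $y_k\in\partial\phi_{u_k}(x_k)$ lies in $\partial\phi_u(x)$.

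**(F3)** If $\det A_u>0$ almost everywhere, then $(\gamma_u)_\#p_0$ is absolutely continuous. If $u$ transports $\mu$ to a measure with density $\nu$, the absolutely continuous part of $\mu$ has density $(\nu\circ\gamma_u)\det A_u$.

The functional $\mathcal H(u)=\int p_0\log\det A_u$ is concave, and $\ell(u)=\mathcal H(u)-\int p_0U(\gamma_u)$. Stationarity for $\ell$ is therefore equivalent to
$$
\mathcal H(v)\le\mathcal H(u)+\int p_0\,\nabla U(\gamma_u)\cdot\nabla(v-u)\qquad\text{for all }v\in\mathcal K.\tag{6.1}
$$
The case $v=0$ of (6.1) includes the requirement $\mathcal H(u)>-\infty$.

### 6.1 Proof of Lemma 1

Since $\mathcal H(u)$ is finite, $\log\det A_u\in L^1$. Constants in this proof may depend on $u$. Put
$$
v=u*\kappa_\tau,\qquad a_\tau=(\operatorname{tr}A_u)*\kappa_\tau,\qquad \sigma_\tau=(\operatorname{tr}S_u)*\kappa_\tau .
$$
For $X\succ0$ and $Y\succeq0$ we have $\det(X+Y)\ge(1+\operatorname{tr}Y/\operatorname{tr}X)\det X$. Together with Jensen's inequality, this gives
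$$
\log\det A_v\ge(\log\det A_u)*\kappa_\tau+\log(1+\sigma_\tau/a_\tau).
$$
Integrate against $p_0$ and use $\|p_0*\kappa_\tau-p_0\|_\infty\le C\tau$:
$$
\int p_0\log(1+\sigma_\tau/a_\tau)\le\mathcal H(v)-\mathcal H(u)+C\tau .
$$
Since $D^2u$ is a finite measure, $\|\nabla v-\nabla u\|_1\le C\tau$. By (6.1), the right side above is at most $C\tau$. Since $\nabla u$ is bounded, we also have $\sigma_\tau\le\Delta\phi_v\le C/\tau$. Hence
$$
\int\sigma_\tau\log(1+\sigma_\tau/a_\tau)\le C .
$$
For any $L>0$, splitting according to whether $\sigma_\tau\le La_\tau$ gives
$$
\operatorname{tr}S_u(\mathbb T^d)=\int\sigma_\tau\le\int\min(\sigma_\tau,La_\tau)+\frac C{\log(1+L)} .
$$
As $\tau\to0$, we have $\sigma_\tau\to0$ almost everywhere, and $a_\tau$ converges in $L^1$. The integral on the right therefore tends to zero. Now let $L\to\infty$. $\Box$

### 6.2 Proof of Lemma 2

Write $\mu_t=(1+tg)\mu$ and $\nu_t=(1+th)\nu$ for $0\le t\le1/2$. We first show that, for continuous $\chi\ge0$,
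$$
\int\chi\,|\gamma_{v_t}-\gamma_u|\le C\int_0^t\Big(\int\chi^2\,d\Delta\phi_{v_s}\Big)^{1/2}ds.\tag{6.2}
$$

Convolve $\mu_t$ and $\nu_t$ with a heat kernel. This preserves the assumed density bounds and the inequalities $|\dot\mu_t|\le2\mu_t$ and $|\dot\nu_t|\le2\nu_t$. By (F1) and (F2), it suffices to prove (6.2) for the smoothed measures, with $C$ independent of the smoothing.

The potentials $v_t$ are now smooth, with $A=A_{v_t}\succ0$, by Proposition 1. They are $C^1$ in $t$ by the implicit function theorem. Indeed, the linearization of $v\mapsto\nu_t(\gamma_v)\det A_v$ at $v_t$ is $z\mapsto\operatorname{div}(\mu_tA^{-1}\nabla z)$. This is an isomorphism between the mean-zero subspaces of $C^{2,1/2}$ and $C^{0,1/2}$.

Fix $t$, and write $\gamma=\gamma_{v_t}$ and $z=\partial_tv_t$. Differentiate the identity $\int\varphi(\gamma_{v_t})\,d\mu_t=\int\varphi\,d\nu_t$. Then choose $\varphi=z\circ\gamma^{-1}-a$, with $a$ any constant. This gives
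$$
J:=\int A^{-1}\nabla z\cdot\nabla z\,d\mu_t=\int\varphi\,d\dot\nu_t-\int\varphi(\gamma)\,d\dot\mu_t\le4\int|z-a|\,d\mu_t=4\int|\varphi|\,d\nu_t .
$$
Since $|\nabla z|^2\le(\operatorname{tr}A)\,A^{-1}\nabla z\cdot\nabla z$ and $\mu_t\ge c/2$, Cauchy–Schwarz yields
$$
\int\chi|\nabla z|\le CJ^{1/2}\Big(\int\chi^2\operatorname{tr}A\Big)^{1/2}.\tag{6.3}
$$

We claim that $J\le C$. If $\mu$ has a bounded density, the $L^1$ Poincaré inequality and (6.3) with $\chi=1$ give $J\le C\int|\nabla z|\le CJ^{1/2}$.

If instead $\nu$ has a density bounded above and below, change variables:
$$
J=\int(D\gamma^{-1})^{-1}\nabla\varphi\cdot\nabla\varphi\,d\nu_t,\qquad\int\operatorname{tr}D\gamma^{-1}=d .
$$
The same argument gives $J\le C\int|\nabla\varphi|\le CJ^{1/2}$. This proves the claim, and integrating (6.3) in $t$ proves (6.2).

Return to the original measures and fix $\eta>0$. The set $\{x:\operatorname{diam}\partial\phi_u(x)\ge\eta\}$ is compact and Lebesgue null. Since $S_u=0$, there is a continuous $\chi$ with values in $[0,1]$ that equals one on an open neighborhood $N$ of this set and has $\int\chi^2\,d\Delta\phi_u\le\eta^2$.

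By (F1), (F2) and compactness, $|\gamma_{v_t}-\gamma_u|\le\eta$ outside $N$ for small $t$. Apply (6.2) with $\chi$ to control the integral over $N$, and with the constant $1$ to control the rest. We obtain
$$
\limsup_{t\downarrow0}\frac1t\int|\gamma_{v_t}-\gamma_u|\,\omega(|\gamma_{v_t}-\gamma_u|)\le C\eta\|\omega\|_\infty+C\omega(\eta).
$$
Let $\eta\to0$. $\Box$

### 6.3 Proof of Theorem 1

Every $u\in\mathcal K$ transports $(\nabla\phi_u^*)_\#f_p$ to $f_p$, where $\phi_u^*$ is the convex conjugate. By (F3), $\int p_u\le1$. The potential transporting $p_0$ to $f_p$ has $p_u=p_0$, so it maximizes $\ell$ and is stationary.

Conversely, let $u$ be stationary, and let $\omega$ be the modulus of continuity of $\nabla U$. By (6.1) and Taylor's formula,
$$
\ell(v)-\ell(u)\le\int p_0\,|\gamma_v-\gamma_u|\,\omega(|\gamma_v-\gamma_u|).
$$
Lemma 1 allows us to apply Lemma 2. Along each path $v_t$ of that lemma,
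$$
\ell(v_t)-\ell(u)\le o(t).\tag{6.4}
$$

*Step 1: varying the target.* Take $\mu=P_0$, $\nu=(\gamma_u)_\#p_0$ and $g=0$. By (F3), $\nu$ has a density, and
$$
\ell(v_t)=\int p_0\log p_0-\int(1+th)\,\nu\log\frac{(1+th)\nu}{f_p}.
$$
Since $\ell(u)$ is finite, $\log(\nu/f_p)\in L^1(\nu)$. Applying (6.4) to $h$ and $-h$ gives $\int h\log(\nu/f_p)\,d\nu=0$ for all bounded $h$ with $\int h\,d\nu=0$. Thus $\nu/f_p$ is $\nu$-almost surely constant. By (F3), $p_u=\theta p_0$ for some $\theta\in(0,1]$.

*Step 2: varying the source.* Take $\nu=f_p$, $h=0$ and $\mu=(\nabla\phi_u^*)_\#f_p$. By (F3), $\mu=\theta P_0+\mu_s$, where $\mu_s$ has mass $1-\theta$ and is carried by a Lebesgue null set. In particular, Lemma 2 applies.

Let $g=-\theta$ on that null set and $g=1-\theta$ elsewhere. Then $\int g\,d\mu=0$, and (F3) gives $p_{v_t}=(1+t(1-\theta))\,p_u$. Hence
$$
\ell(v_t)-\ell(u)=\log(1+t(1-\theta)).
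$$
By (6.4), $\theta=1$. So $u$ transports $p_0$ to $f_p$, and it is unique by (F1). $\Box$

### 6.4 The Data Measure versus the Population

Let $\Lambda$ be an even Schwartz function whose Fourier transform takes values in $[0,1]$, equals one on $[-3,3]^d$, and vanishes outside $[-4,4]^d$. Let $\Lambda_m$ be the periodization of $m^d\Lambda(m\,\cdot)$, and put $e=(P-P_0)*\Lambda_m$. Then
$$
\|e\|_2\le\varepsilon,\qquad (P-P_0)g=\int eg\quad\text{for }g\in V_{3m}.\tag{6.5}
$$
The function $\Theta$ is convex and increasing. It satisfies $s\Theta'(s)\le2\Theta(s)$, and $\Theta(\lambda s)\le\lambda^2\Theta(s)$ for $\lambda\ge1$.

**Lemma 5.** *Let $P$ be $(m,R)$-regular, let $g$ have components in $V_{3m}$, and let $\Psi(s)$ be $s$, $s^2$ or $\Theta(s)$.*

*(i) $P\Psi(|g|)\le C\int\Psi(|g|)$ and $\Psi(\|g\|_\infty)\le Cm^d\int\Psi(|g|)$.*

*(ii) For the three choices of $\Psi$, let $\varphi$ be $a\cdot g$, $ag\cdot g$ and $\Theta(|ag|)$, respectively. Suppose the vector or matrix coefficient $a(x)$ ranges over a bounded equicontinuous family. Then $|P\varphi-P_0\varphi|\le o(1)\int\Psi(|g|)$ as $R\to\infty$, uniformly in $m,g,a,P$.*

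*(iii) $\|e\|_\infty\le C/R$.*

**Proof.** Regularity gives, for every bounded measurable $\varphi$,
$$
|P\varphi-P_0\varphi|\le C\sum_Q|Q|\Big(\operatorname{osc}_Q\varphi+R^{-1}\sup_Q|\varphi|\Big).\tag{6.6}
$$
Let $k_m$ be the periodization of the probability density proportional to $(1+m|x|)^{-d-1}$. Then $k_m\le Cm^d$, and
$$
|\Lambda_m(x')|+m^{-1}|\nabla\Lambda_m(x')|\le Ck_m(x)\qquad\text{when }|x-x'|\le\sqrt d/m .
$$
This bound and (6.6) prove (iii).

Put $s_Q=\sup_Q|g|+R\operatorname{osc}_Qg$. Since $g=g*\Lambda_m$, we have $s_Q\le C(|g|*k_m)(x)$ for all $x\in Q$. By Jensen's inequality, $\Psi(s_Q)\le C(\Psi(|g|)*k_m)(x)$ for these $x$. This gives $\sum_Q|Q|\Psi(s_Q)\le C\int\Psi(|g|)$ and both parts of (i).

In each case of (ii), $\sup_Q|\varphi|\le C\Psi(s_Q)$ and $\operatorname{osc}_Q\varphi\le o(1)\Psi(s_Q)$. Now apply (6.6). $\Box$

### 6.5 Proof of Lemma 3

Suppose the lemma fails for some $\delta$. Then there are pairs $(p_{0,k},U_k)$ satisfying (A), integers $m_k,R_k\to\infty$, $(m_k,R_k)$-regular measures $P_k$, and $u_k\in\mathcal K_{m_k}$ with
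$$
G_{P_k}(u_k)\to0,\qquad\|\nabla u_k-\nabla u_{0,k}\|_\infty>\delta .
$$
Along a subsequence, $p_{0,k}\to p_0$ in $C^1$, $U_k\to U$ in $C^2$, and $u_k\to u$ uniformly. By (6.6), $P_k\to P_0$ weakly. We show that $u$ satisfies (6.1).

Let $v\in\mathcal K$ be a trigonometric polynomial with $A_v\succ0$. For large $k$, concavity of $\log\det$ gives
$$
P_k\log\det A_v\le P_k\log\det A_{u_k}+P_k\big[\nabla U_k(\gamma_{u_k})\cdot\nabla(v-u_k)\big]+G_{P_k}(u_k).
$$
The left side tends to $\mathcal H(v)$. By (F2), $\nabla u_k(x_k)\to\nabla u(x)$ whenever $x_k\to x$ and $u$ is differentiable at $x$. The extended continuous mapping theorem then shows that the second term on the right tends to $\int p_0\nabla U(\gamma_u)\cdot\nabla(v-u)$.

It remains to treat the first term on the right. The matrices $A_{u_k}$ are bounded in $L^1$, so Lemma 5(ii) and (F2) give $A_{u_k}P_k\to p_0D^2\phi_u$ weakly. For fixed $\tau$, Jensen's inequality gives
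$$
P_k\log\det A_{u_k}\le\int(P_k*\kappa_\tau)\log\det\frac{(A_{u_k}P_k)*\kappa_\tau}{P_k*\kappa_\tau}.
$$
Both convolutions converge uniformly. By Fatou's lemma,
$$
\limsup_kP_k\log\det A_{u_k}\le\int(p_0*\kappa_\tau)\log\det N_\tau,\qquad N_\tau=\frac{(p_0D^2\phi_u)*\kappa_\tau}{p_0*\kappa_\tau}.
$$
As $\tau\to0$, the matrices $N_\tau$ converge to $A_u$ almost everywhere and stay bounded in $L^1$. The positive parts of $\log\det N_\tau$ are therefore uniformly integrable. Another application of Fatou's lemma bounds the limit superior by $\mathcal H(u)$. This proves (6.1) for the chosen $v$.

For general $v\in\mathcal K$ with $\mathcal H(v)>-\infty$, use $v_j=(1-1/j)\,v*F_j$, where $F_j$ is the product Fejér kernel. Then $\nabla v_j\to\nabla v$ in $L^1$, and
$$
\mathcal H(v_j)\ge d\log(1-1/j)+\int(p_0*F_j)\log\det A_v\longrightarrow\mathcal H(v).
$$
So (6.1) holds for all $v$, and Theorem 1 gives $u=u_0$.

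By (F1), $u_{0,k}\to u_0$ as well. Since $u_0\in C^1$, (F2) shows that $\nabla u_k$ and $\nabla u_{0,k}$ both converge uniformly to $\nabla u_0$. This is a contradiction. $\Box$

### 6.6 Proof of Lemma 4

*Step 1: the information operator.* Put $|X|_x=|A_0(x)^{-1/2}XA_0(x)^{-1/2}|$ and
$$
Lz=\operatorname{tr}(A_0^{-1}D^2z)-\nabla U(\gamma_0)\cdot\nabla z,\qquad \mathcal B(z)=\int p_0\,D^2U(\gamma_0)\nabla z\cdot\nabla z .
$$
For mean-zero $z\in C^2$ and small $t$, we have $\int\varphi(\gamma_{u_0+tz})\,p_{u_0+tz}=\int\varphi f_p$. Differentiate this once and twice with $\varphi=1$, and once with $\varphi=z\circ\gamma_0^{-1}$. The results are
$$
\int p_0Lz=0,\qquad \int p_0(Lz)^2=\int p_0|D^2z|_x^2+\mathcal B(z),\qquad \int p_0\,z\,Lz=-\int p_0A_0^{-1}\nabla z\cdot\nabla z .\tag{6.7}
$$
The third identity and the Poincaré inequality give $\|\nabla z\|_2^2\le C\int p_0(Lz)^2$. The second then gives $\int p_0|D^2z|_x^2\le C\int p_0(Lz)^2$. Hence, for a constant $\eta\in(0,1)$,
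$$
\mathcal B(z)\ge-(1-\eta)\int p_0|D^2z|_x^2 .\tag{6.8}
$$

*Step 2: passing to the energy $\mathcal E$.* Let $w\in C^2$, $|y|\le\tau$, and $\zeta(x)=|\nabla w(x+y)-\nabla w(x)|/\tau$. Then $\zeta(x)\le\int_0^1|D^2w(x+sy)|\,ds$, so $\int\Theta(\zeta)\le\mathcal E(w)$. Since $\zeta^2=(1+\zeta)\Theta(\zeta)$,
$$
\|\nabla w(\cdot+y)-\nabla w\|_2^2\le\tau(\tau+2\|\nabla w\|_\infty)\,\mathcal E(w).\tag{6.9}
$$
Averaging over $y\in[0,1]^d$ gives
$$
\|\nabla w\|_2^2\le C\mathcal E(w)\qquad\text{for }w\in(\mathcal K-\mathcal K)\cap C^2.\tag{6.10}
$$

Now take $w=u-v$, $\tau=\sqrt\delta$ and $z=w*\kappa_\tau$. Then $\|D^2z\|_\infty\le C\delta/\tau=C\tau$. Since $p_0$ and $A_0$ are Lipschitz, Jensen's inequality gives
$$
\int p_0|D^2z|_x^2\le(1+C\tau)\int p_0\Theta(|D^2z|_x)\le(1+C\tau)\int p_0\Theta(|D^2w|_x).
$$
By (6.9) and (6.10), $|\mathcal B(w)-\mathcal B(z)|\le C\tau\mathcal E(w)$. For small $\delta$, (6.8) therefore implies
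$$
\int p_0\Theta(|D^2w|_x)+\mathcal B(w)\ge c\,\mathcal E(w).\tag{6.11}
$$

*Step 3: the sample likelihood.* The quantity to be bounded is
$$
M=P\big[\operatorname{tr}((A_v^{-1}-A_u^{-1})D^2w)+(\nabla U(\gamma_u)-\nabla U(\gamma_v))\cdot\nabla w\big].
$$
At an atom of $P$, let $\lambda_i>-1$ be the eigenvalues of $X=A_v^{-1/2}D^2w\,A_v^{-1/2}$. The trace term equals
$$
\sum_i\frac{\lambda_i^2}{1+\lambda_i}\ \ge\ \Theta(|X|)\ \ge\ (1-C\delta)\,\Theta(|D^2w|_x).
$$
Since $D^2U$ is uniformly Hölder continuous, the other term is $D^2U(\gamma_0)\nabla w\cdot\nabla w+o(1)|\nabla w|^2$ as $\delta\to0$.

By Lemma 5 and (6.10), $M$ is at least the left side of (6.11) minus $o(1)\mathcal E(w)$, as $\delta\to0$ and $R\to\infty$. $\Box$

### 6.7 Proof of Theorem 2

By Jackson's theorem there is a mean-zero $u_*\in V_m$ with $\|u_*-u_0\|_{C^2}\le Cm^{-\beta}$. For large $m$ it lies in $\mathcal K_m$. Put $w=u-u_*$.

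*The score.* The coefficients $A_0^{-1}$ and $\nabla U\circ\gamma_0$ of $L$ are bounded in $C^\beta$. They are therefore within $Cm^{-\beta}$ of trigonometric polynomials in $V_m$. The coefficients of $D\ell_P(u_*)$ are within $Cm^{-\beta}$ of the same polynomials. Replace the coefficients by these polynomials, and use Lemma 5(i), (6.5) and $\int p_0Lw=0$. This gives
$$
|D\ell_P(u_*)[w]|\le C\int(m^{-\beta}+|e|)(|D^2w|+|\nabla w|).
$$
For $0\le a\le\eta/2$ and $s\ge0$ we have $as\le\eta\Theta(s)+a^2/\eta$, as one checks separately for $s\le1$ and $s\ge1$. By Lemma 5(iii), $m^{-\beta}+|e|$ is uniformly small. Taking $\eta$ small and using (6.10), we get
$$
|D\ell_P(u_*)[w]|\le\tfrac12c_0\mathcal E(w)+C\varepsilon^2 .\tag{6.12}
$$

*The energy.* Take $\delta$ from Lemma 4 and apply Lemma 3 with $\delta/2$. If $G_P(u)\le g_0$, Lemma 4 applies with $v=u_*$. Together with (6.12), it gives
$$
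\tfrac12c_0\mathcal E(u-u_*)\le D\ell_P(u)[u_*-u]+C\varepsilon^2\le G_P(u)+C\varepsilon^2 .\tag{6.13}
$$
If $G_P(u)>g_0$, use $\mathcal E(w)\le\int|D^2w|\le C$. In both cases, $\mathcal E(w)\le C(G_P(u)+\varepsilon^2)$.

*The Hellinger distance.* Put $z=u-u_0$ and $s=|D^2z|+|\nabla z|$. Pointwise,
$$
\sqrt{p_u/p_0}\ge1+\tfrac12Lz-C\Theta(s).
$$
For small $s$ this is Taylor's formula. For the remaining $s$, the right side is negative when $C$ is large. Integrate against $p_0$ and use (6.7) and (6.10):
$$
H^2(p_u,p_0)=2-2\int p_0\sqrt{p_u/p_0}\le C\mathcal E(z)\le C\big(\mathcal E(u-u_*)+m^{-2\beta}\big).\tag{6.14}
$$
This proves the inequality.

*Uniqueness.* A global maximizer exists and is stationary. For any stationary $u$, Lemma 5(i) gives $\Theta(\|D^2(u-u_*)\|_\infty)\le Cm^d\varepsilon^2$. If this is small, Lemma 4 applies to any two stationary points $u,v$. It gives
$$
c_0\mathcal E(u-v)\le D\ell_P(v)[u-v]+D\ell_P(u)[v-u]\le0,
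$$
so $u=v$. $\Box$

### 6.8 Proof of Theorem 3

Let $F_p$ and $F_0$ be the distribution functions of $f_p$ and $p_0$ on $[0,1]$. Put $\bar\gamma=F_p^{-1}\circ F_0$ and $q_0=\sqrt{\bar\gamma'}$. The function $q_0$ is periodic, bounded away from zero, and bounded in $C^\beta$. Choose $q_*\in\mathcal Q_m$ with $\|q_*-q_0\|_\infty\le Cm^{-\beta}$.

In Steps 1 and 2 we consider a convergent sequence of problems, with $m_k,R_k\to\infty$, as in Section 6.5.

*Step 1: stationary points $q_k$ converge to $q_0$ in $L^2$.* Pass to a subsequence along which $q_k\rightharpoonup q$ weakly, and $\gamma_{q_k}\to\gamma$ at the continuity points of a monotone function $\gamma$. The measures $U_k'(\gamma_{q_k})P_k$ converge weakly and are dominated by $CP_k$. Since $P_0$ has no atoms, $W_{q_k}$ converges uniformly to
$$
W(t)=1+\int_0^1p_0(x)U'(\gamma(x))\big(1_{\{x>t\}}-\gamma(x)\big)\,dx .
$$

Insert the bound $1/q_k\ge2a-a^2q_k$ in $T_{q_k}(r)\le0$, with $a$ rational and $r$ a fixed nonnegative trigonometric polynomial. By Lemma 5(ii), the limit is
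$$
\int r\big[p_0(2a-a^2q)-Wq\big]\le0 .
$$
The bracket is thus nonpositive almost everywhere. Optimizing over $a$ gives $q>0$ and $Wq^2\ge p_0$ almost everywhere. In particular $W\ge0$, and so
$$
1=\lim_k\int Wq_k^2\ge\int Wq^2\ge1 .
$$
Hence $Wq^2=p_0$ and $\int W(q_k-q)^2\to0$.

Now $W'=-U'(\gamma)p_0=-U'(\gamma)q^2W$. This is a linear equation with an integrable coefficient, and $W\not\equiv0$, so $W$ has no zero. It follows that $q_k\to q$ in $L^2$ and $\gamma=\gamma_q$. Solving the equation shows that $W$ is a multiple of $f_p\circ\gamma$. Therefore $p_q=p_0$ and $q=q_0$.

*Step 2: local monotonicity.* Let $q_k\ne\tilde q_k$ in $\mathcal Q_{m_k}$ have finite likelihood and converge to $q_0$ in $L^2$. Drop the index, and put $w=q-\tilde q$ and
$$
M=T_{\tilde q}(w)-T_q(w)=P\Big[\frac{w^2}{q\tilde q}\Big]+\int W_qw^2+\int(W_q-W_{\tilde q})\,\tilde q\,w .
$$
We claim that $\liminf M/\|w\|_2^2>0$. Suppose not, and pass to a subsequence along which $\limsup M/\|w\|_2^2\le0$ and $z_k=w/\|w\|_2\rightharpoonup z$. Put $Z(x)=\int_0^xq_0z$. Since $\int\tilde qw=-\|w\|_2^2/2$, we have $Z(1)=0$. Also $W_q\to W=f_p\circ\bar\gamma$ and $(\gamma_q-\gamma_{\tilde q})/\|w\|_2\to2Z$, both uniformly.

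Divide the three terms of $M$ by $\|w\|_2^2$.

- The first is at least $P[2\varphi z_k-\varphi^2q\tilde q]$ for every continuous periodic $\varphi$. By Lemma 5(ii) and optimization over $\varphi$, its limit inferior is at least $\int p_0z^2/q_0^2=\int Wz^2$.
- The second equals $\int Wz^2+\int W(z_k-z)^2+o(1)$.
- The third tends to $2\int p_0U''(\bar\gamma)Z^2$, by the definition of $W_q$ and Fubini's theorem.

With $Y=Z\circ\bar\gamma^{-1}$, a change of variables and integration by parts give
$$
\int Wz^2+\int p_0U''(\bar\gamma)Z^2=\int f_p\,(Y'^2+U''Y^2)=\int\frac{((f_pY)')^2}{f_p}.
$$
Consequently
$$
2\int\frac{((f_pY)')^2}{f_p}+\limsup_k\int W(z_k-z)^2\le0 .
$$
Since $Y(0)=0$, this forces $z=0$ and $z_k\to0$ in $L^2$, contradicting $\|z_k\|_2=1$.

*Step 3: conclusion.* By Steps 1 and 2 and compactness, $M\ge c\|q-\tilde q\|_2^2$ for large $m,R$, whenever $q$ is stationary and $\tilde q$ is either stationary or equal to $q_*$.

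If both are stationary, then $M=T_{\tilde q}(q)+T_q(\tilde q)\le0$. This proves uniqueness. A global maximizer exists, so it is the stationary point.

If $\tilde q=q_*$, then $c\|w\|_2^2\le T_{q_*}(w)$. Put $Z_w(x)=\int_0^xq_*w-\gamma_{q_*}(x)\int q_*w$, which lies in $V_{2m}$. Then
$$
T_{q_*}(w)=P\big[w/q_*-U'(\gamma_{q_*})Z_w\big]-\int q_*w .
$$
If $P$ is replaced by $p_{q_*}dx$, this expression becomes $\int(f_p(\gamma_{q_*})Z_w)'=0$. Moreover $\|p_{q_*}-p_0\|_\infty\le Cm^{-\beta}$, and both $1/q_*$ and $U'(\gamma_{q_*})$ are within $Cm^{-\beta}$ of $V_m$. Lemma 5(i) and (6.5) now give $|T_{q_*}(w)|\le C\varepsilon\|w\|_2$. Therefore
$$
H(p_q,p_0)\le C\|q-q_0\|_2\le C\varepsilon .\qquad\Box
$$

### 6.9 Proof of Theorem 4

Put $\Delta_k^2=P|\nabla u^{k+1}-\nabla u^k|^2$ and $b_k=\max_{\mathcal K_m}\ell_P-\ell_P(u^k)$. After adding a constant, the objective in (4.1) lies below $\ell_P$ and equals it at $u^k$. Its strong concavity and its first-order condition give, respectively,
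$$
b_k-b_{k+1}\ge\tfrac K2\Delta_k^2,\qquad D\ell_P(u^{k+1})[v-u^{k+1}]\le2K\Delta_k\big(P|\nabla v-\nabla u^{k+1}|^2\big)^{1/2}\tag{6.15}
$$
for all $v\in\mathcal K_m$. In particular, $G_P(u^{k+1})\le C\Delta_k$.

By Lemma 5(i) and (6.10), $P|\nabla w|^2\le C\mathcal E(w)$ on $\mathcal K_m-\mathcal K_m$. When $\Delta_k$ is small, combine (6.13) with (6.15) for $v=u_*$. Otherwise use $\mathcal E\le C$. Either way,
$$
\mathcal E(u^{k+1}-u_*)\le C(\Delta_k^2+\varepsilon^2).\tag{6.16}
$$

Concavity of $\log\det$ and the bound on $D^2U$ give
$$
\ell_P(v)\le\ell_P(u)+D\ell_P(u)[v-u]+C\mathcal E(v-u).
$$
First take $u=u_*$ and let $v$ be a global maximizer. By (6.12) and (6.13), $\max\ell_P\le\ell_P(u_*)+C\varepsilon^2$. Next take $u=u^{k+1}$ and $v=u_*$. By (6.15) and (6.16),
$$
b_{k+1}\le C(\Delta_k^2+\varepsilon^2).
$$
Thus $b_1\le C(1+\varepsilon^2)$, and $b_{k+1}\le C(b_k-b_{k+1})+C\varepsilon^2$ for $k\ge1$. Iterating gives $b_k\le C(\rho^k+\varepsilon^2)$ for some $\rho<1$. Since $\Delta_k^2\le2b_k/K$, the theorem follows from (6.16) and (6.14). $\Box$

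### 6.10 Proof of Corollaries 1 and 2

Consider Corollary 2 and condition on the predictors. Since $H^2\le2$, we may assume that $m\ge m_0$ and that $b$ is small.

The mean of $P$ has a density within $Bb$ of $p_0$ in the uniform norm. Each $\widehat P(k)$ has variance at most $\sum_iw_i^2\le s$. By Parseval's identity,
$$
E\varepsilon^2\le m^{-2\beta}+B^2b^2+(8m+1)^ds .
$$
For a cube $Q$ of side $1/(R_0m)$, the variable $P(Q)$ is a sum of independent terms in $[0,s]$. Its variance is at most $Cs|Q|$, and its mean is within $P_0(Q)/(2R_0)$ of $P_0(Q)$. By Bernstein's inequality and a union bound, $P$ fails to be $(m,R_0)$-regular with probability at most $Cm^de^{-c/(m^ds)}$. Theorems 2 and 3 now give Corollary 2.

The same computation with $b=0$ and $s=1/n$ gives the bound in Corollary 1. In that case $E[m^d\varepsilon^2]\le Cm^{d-2\beta}$, which tends to zero when $\beta>d/2$. This gives the uniqueness statement. $\Box$

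## References

Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.

Baptista, R., Marzouk, Y. and Zahm, O. (2024). On the representation and learning of monotone triangular transport maps. *Found. Comput. Math.* 24.

Berman, R. J. (2020). The Sinkhorn algorithm, parabolic optimal transport and geometric Monge–Ampère equations. *Numer. Math.* 145.

Cordero-Erausquin, D. (1999). Sur le transport de mesures périodiques. *C. R. Acad. Sci. Paris Sér. I* 329.

Dasgupta, S., Pati, D. and Srivastava, A. (2017). A two-step geometric framework for density modeling. arXiv:1701.05656.

Delalande, A. and Mérigot, Q. (2023). Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.* 172.

El Moselhy, T. A. and Marzouk, Y. M. (2012). Bayesian inference with optimal maps. *J. Comput. Phys.* 231.

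Hothorn, T., Möst, L. and Bühlmann, P. (2018). Most likely transformations. *Scand. J. Stat.* 45.

Huang, C.-W., Chen, R. T. Q., Tsirigotis, C. and Courville, A. (2021). Convex potential flows: universal probability distributions with optimal transport and convex optimization. *ICLR*.

Irons, N. J., Scetbon, M., Pal, S. and Harchaoui, Z. (2022). Triangular flows for generative modeling: statistical consistency, smoothness classes, and fast rates. *AISTATS*.

Jiang, Y., Chewi, S. and Pooladian, A.-A. (2024). Algorithms for mean-field variational inference via polyhedral optimization in the Wasserstein space. *COLT*.

Kim, Y.-H., Streets, J. and Warren, M. (2012). Parabolic optimal transport equations on manifolds. *Int. Math. Res. Not.*

Loeper, G. (2005). On the regularity of the polar factorization for time dependent maps. *Calc. Var. Partial Differential Equations* 22.

Manole, T., Balakrishnan, S., Niles-Weed, J. and Wasserman, L. (2024). Plugin estimation of smooth optimal transport maps. *Ann. Statist.* 52.

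McCann, R. J. (1997). A convexity principle for interacting gases. *Adv. Math.* 128.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Wang, S. and Marzouk, Y. (2022). On minimax density estimation via measure transport. arXiv:2207.10231.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.

Yuille, A. L. and Rangarajan, A. (2003). The concave–convex procedure. *Neural Comput.* 15.
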